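# Dynamic Submodular Maximization over Sliding Windows: The Price of the Last $\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function under a cardinality constraint $k$ over the last $W$ elements of a stream, when memory is free and only oracle queries are counted. Monemizadeh's dynamic algorithm, which was motivated by time series and cheap memory, maintains a $(\frac12-\epsilon)$-approximation. Re-running the greedy algorithm after every update gives $1-\frac1e$. We ask how fast the update time must grow as the guarantee approaches $1-\frac1e$, and we show that a $(1-\frac1e-\epsilon)$-approximation costs $2^{\tilde\Theta(1/\sqrt\epsilon)}$ amortized queries per update. The upper bound is deterministic and independent of $k$ and $W$. The lower bound holds for randomized algorithms, and it separates sliding windows exponentially from insertion-only streams. At $\epsilon=\Theta(1/\log^2W)$ it becomes $\tilde\Omega(W)$, so that recomputing from scratch is optimal up to polylogarithmic factors.

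## 1 Introduction

Monemizadeh [Mon20] and Lattanzi et al. [LMN+20] introduced dynamic submodular maximization. Elements enter and leave a ground set $V$, and after each update we must report at most $k$ elements that approximately maximize a monotone submodular function $f$. Both papers maintain a $(\frac12-\epsilon)$-approximation with small update time. Chen and Peng [CP22] proved that every constant ratio above $\frac12$ requires polynomial update time. Their hard streams delete recent elements while old elements stay.

The motivation in [Mon20] points to a different kind of stream. That paper has time series in mind, and it argues that the bottleneck is time and not memory. In a time series it is the oldest element that expires. The literature on such *sliding windows* concentrates on saving memory. The best published ratio that we know with polylogarithmic update time is $\frac12-\epsilon$, and the lower bounds of [CP22] do not apply. We therefore ask:

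*On a sliding window with free memory, how close to $1-\frac1e$ can one get with $q$ queries per update?*

Without deletions, a $(1-\frac1e-\epsilon)$-approximation costs only $O(\epsilon^{-2}\log(k/\epsilon))$ amortized queries [CP22]. One might expect the same for a window, since its deletions are completely predictable. The true cost is exponential in $1/\sqrt\epsilon$. Throughout, update time means the number of queries to $f$.

**Theorem 1** *Let $0<\epsilon<1$. Suppose we start with an empty set $V$ and every deletion removes the oldest element of $V$. Then, there is a deterministic algorithm that maintains a $(1-\frac1e-\epsilon)$-approximation in $2^{O(\epsilon^{-1/2}\log(2/\epsilon))}$ amortized update time. This bound does not depend on $k$, on $|V|$, or on the range of $f$.*

**Theorem 2** *Consider randomized algorithms that maintain a $(1-\frac1e-\epsilon)$-approximation over a window of size $W$. The guarantee may hold in expectation, or with probability at least $\frac12$, at each fixed time.*

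1. *There is an absolute constant $C_0$ such that for every small enough $\epsilon$, for $k=3\lceil1/\epsilon\rceil$ and for every $W\ge2^{C_0/\sqrt\epsilon}$, the expected amortized update time is $2^{\Omega(1/\sqrt\epsilon)}$.*
2. *For every large enough $W$ and $\epsilon=1/(3000\log_2^2W)$, there is $k=O(\log^3W)$ for which the expected amortized update time is $\Omega(W/\log^{18}W)$.*

In the second case the greedy algorithm recomputes a $(1-\frac1e)$-approximation with $O(W\log^3W)$ queries, so no dynamic algorithm does much better. For the same $k$ and $\epsilon$, the insertion-only algorithm of [CP22] has polylogarithmic update time. Inverting Theorem 1 and the first part of Theorem 2 answers our question.

**Corollary 3** *Let $\alpha(q)$ be the supremum of the ratios that can be maintained over sliding windows, for all $k$ and $W$, in amortized update time $q$. Then, as $q\to\infty$,*
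$$\Omega\Big(\frac1{\log^2q}\Big)\ \le\ 1-\frac1e-\alpha(q)\ \le\ O\Big(\frac{(\log\log q)^2}{\log^2q}\Big).$$

Two gaps remain. The exponents in Theorems 1 and 2 differ by a factor $\log(1/\epsilon)$. Also, for general $k$ our lower bound carries a factor $1/k^2$ (Lemma 13), so it says nothing when $k$ is itself exponential in $1/\sqrt\epsilon$.

**Overview of Proof of Theorem 1.** We split the window into an old list $A$ that only shrinks and a new list $B$ that only grows. The solution is built in levels, and each level extends the previous ones with elements of one list. While the lower levels are fixed, a level changes only $\mathrm{poly}(1/\epsilon)$ times. Each change forces us to rebuild the higher levels, so the update time is exponential in the number of levels.

Threshold greedy with $L$ levels loses $\Theta(1/L)$ in the ratio, which would put $1/\epsilon$ in the exponent. We reduce the loss to $O(1/L^2)$. For this we design a level that obeys a trapezoid rule: its gain is bounded below in terms of the *average* of the marginal values, before and after the level, of the optimal elements in its own list. We then alternate between the two lists, starting and ending with a half step. The first-order errors of consecutive levels cancel.

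**Overview of Proof of Theorem 2.** The stream has $N$ checkpoints, and a large set $C$ stays in the window during all of them. At checkpoint $t$ an optimal solution may consist of elements that are about to expire, elements that have just arrived, and a few elements of $C$. The latter look like the rest of $C$ unless they are queried together with each other or with the new arrivals. The algorithm therefore has to search $C$ at every checkpoint.

It could avoid this by mixing old and new elements that belong to different checkpoints. However, the window holds old elements only for checkpoints $s\ge t$, and new elements only for checkpoints $s\le t$. We use this order to make every available mixture cover an underlying probability space unevenly, with standard deviation $\Omega(1/\log N)$. The loss in value is the square of this deviation, which lets us take $N=2^{\Omega(1/\sqrt\epsilon)}$.

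### 1.1 Preliminaries

We write $f(Z|S)=f(S\cup Z)-f(S)$ for the marginal gain of $Z$ with respect to $S$. For a monotone submodular $f$, this quantity is nonnegative, non-increasing in $S$, and monotone submodular in $Z$. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only makes approximation harder. We let $OPT(U)=\max_{S\subseteq U,|S|\le k}f(S)$ and $OPT=OPT(V)$.

We use the following standard fact. If a random set $O\subseteq O^*$ contains each element of $O^*$ with probability at least $p$, then $\mathbf E[f(O)]\ge p\cdot f(O^*)$. To see this, order $O^*$ and bound the marginal gain of each element from below by its gain with respect to all its predecessors in $O^*$.

### 1.2 Basic primitives

We need three primitives. The first is the threshold greedy of [Mon20] with a stopping rule. The second is due to Kuhnle [Kuh21]. The third is a consequence of pipage rounding [CCPV11].

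---

**Basic Primitives**

**Greedy:**

**Input:** A list $U$, a monotone submodular $g$ with $g(\emptyset)=0$, a threshold $\tau>0$ and an integer $b\ge1$.

1. Let $Z=\emptyset$.
2. **for** each $x\in U$ in order: add $x$ to $Z$ if $g(x|Z)\ge\tau$; then, if $g(Z)\ge b\tau$, *succeed* and return $Z$.
3. *Fail.*

**Labeling:**

**Input:** A list $U$.

1. Let $H=\emptyset$.
2. **for** each $x\in U$ in order: add $x$ to $H$ if $f(x|H)\ge f(H)/k$; then let $\lambda(x)=f(H)$.

---

Both procedures make $O(1)$ queries per element, and both can be resumed when an element is appended to $U$.

**Lemma 4** *If* Greedy *succeeds, then $|Z|\le b$. If it fails, then $g(O)\le(|O|+2(b-1))\tau$ for every $O\subseteq U$.*

**Proof :** We always have $g(Z)\ge|Z|\tau$, which gives the first claim. Upon failure, $g(Z)<b\tau$, and $Z=\emptyset$ if $b=1$. Hence $g(Z)\le2(b-1)\tau$. Moreover, every $x\in U$ has $g(x|Z)<\tau$, and $g(O)\le g(Z)+\sum_{x\in O}g(x|Z)$. $\square$

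**Lemma 5** *The labels are non-decreasing along $U$. The prefix $U'$ that ends at $x$ satisfies $\lambda(x)/2\le OPT(U')\le2\lambda(x)$.*

**Proof :** The set $H$ only grows. Consider it after $x$ is processed. Every element of $U'$ has marginal gain at most $f(H)/k$ with respect to $H$, so $OPT(U')\le2f(H)$. If $|H|\le k$, the lower bound is clear. Otherwise let $H'$ be the last $k$ elements added. Each of them increased the value by at least $f(H\setminus H')/k$. So $f(H\setminus H')\le f(H)/2$, and therefore $f(H')\ge f(H)/2$. $\square$

**Lemma 6 (Rounding)** *Let $X$ consist of a fixed set $S$ and of elements $x_1,\dots,x_m$ that are included independently with probabilities $p_1,\dots,p_m$, where $|S|+\sum_ip_i\le k$. With $2^m$ queries we can find a subset of $S\cup\{x_1,\dots,x_m\}$ of size at most $k$ and value at least $\mathbf E[f(X)]$.*

**Proof :** The expectation is non-decreasing in each $p_i$. By submodularity it is convex when two of the $p_i$ vary with a fixed sum. Thus, without decreasing it, we can make all but one of the $p_i$ integral and round the last one up. The sum remains at most the integer $k-|S|$. So the desired set exists, and we find it by enumeration. $\square$

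**Dynamic model.** In a *FIFO stream* every deletion removes the oldest element present. A sliding window of size $W$ is the FIFO stream in which a deletion occurs whenever $|V|$ exceeds $W$. A re-inserted element is treated as a new copy. The amortized update time is $q$ if the first $z$ updates cost at most $qz$ queries for every $z$, in expectation if the algorithm is randomized.

**Adversarial model.** Our algorithm is deterministic, so the updates may be chosen adaptively. It queries only elements that are present. Our lower bound uses an oblivious adversary, and it allows queries to all elements inserted so far, including expired ones.

### 1.3 Related work

For general dynamic streams, see [Mon20, LMN+20, BBG+23, CP22]. For sliding windows with small memory, Chen, Nguyen and Zhang [CNZ16] obtain ratio $\frac14-\epsilon$, and Epasto et al. [ELVZ17] obtain $\frac13-\epsilon$. With more memory, [ELVZ17] reach $\frac12-\epsilon$ by one backward pass over old elements followed by one forward pass over new ones. Our two lists come from their algorithm. Peng and Rubinstein [PR23] turn insertion-only algorithms into sliding-window algorithms by rewinding. Their reduction needs a worst-case update time, so it does not apply to the amortized algorithm of [CP22].

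The algorithm of [Mon20] builds on the MapReduce algorithms of Liu and Vondrák [LV19]. They obtain ratio $1-(1-\frac1{L+1})^L=1-\frac1e-\Theta(\frac1L)$ from $L$ thresholds and show that this is optimal for their type of algorithm. Our levels use instead the non-oblivious potential of Filmus and Ward [FW14]. We evaluate it exactly on a bounded number of blocks, as Buchbinder and Feldman [BF24] do. Alternating with two half steps is Strang's splitting scheme [Str68] from numerical analysis.

Our lower bound borrows two devices from [CP22]: new elements act as a key to old ones, and a truncation makes large queries useless. The optimum is hidden in the manner of Nemhauser and Wolsey [NW78]. The dyadic construction in Section 3.1 is a bounded version of the standard factorization of the triangular matrix, whose logarithmic behavior goes back to Kwapień and Pełczyński [KP70].

## 2 Dynamic algorithm with $2^{\tilde O(1/\sqrt\epsilon)}$ amortized update time

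Let $L=\lceil15/\sqrt\epsilon\rceil$ and $h=1/L$. In Sections 2.1–2.3 we work in a simplified setting. The ground set consists of two lists $A$ and $B$. An insertion appends an element to $B$, and a deletion removes the last element of $A$. We are given a number $\Gamma>0$ such that $OPT(A),OPT(B)\le\Gamma$ at all times, and nonnegative integer budgets with $k_A+k_B=k$. Section 2.4 removes these assumptions.

### 2.1 Offline algorithm

We first describe one level. It has a list $U$, an integer budget $1\le\kappa\le k$ and a step length $\eta\in\{h/2,h\}$. It also has a monotone submodular function $g$ with $g(\emptyset)=0$ and $g(Z)\le\Gamma$ for all $Z\subseteq U$ of size at most $k$.

The level consists of *slots*. Slot $i$ has a size $b_i$ and a probability $p_i$. We split $\lfloor\eta\kappa\rfloor$ into at most $L$ positive integers $b_i\le\lceil h^2\kappa\rceil$, and give these slots $p_i=1$. If $\eta\kappa$ is not an integer, we add one slot with $b_i=1$ and $p_i=\eta\kappa-\lfloor\eta\kappa\rfloor$. There are at most $2L$ slots, and
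$$\sum_ip_ib_i=\eta\kappa,\qquad b_i-1\le h^2\kappa,\qquad b_i\le\kappa,\qquad p_i\ge h/2. \tag{1}$$
The last inequality holds because $\eta\kappa$ is a multiple of $\frac1{2L}$.

A *configuration* $Y$ assigns to each slot a block $Y_i\subseteq U$ of size at most $b_i$. Blocks may overlap. For $s\in[0,1]$, let $Y(s)$ be the random union in which each $Y_i$ is included independently with probability $sp_i$. Let $Y^{-i}(s)$ be the same union without slot $i$. Define
$$g_i(Z)=\int_0^1e^{\eta s}\,\mathbf E\big[g(Z\,|\,Y^{-i}(s))\big]\,ds,\qquad\tau_i=\frac{g_i(Y_i)+h^4\Gamma}{b_i}.$$
The function $g_i$ is monotone submodular, does not depend on $Y_i$, and satisfies $0\le g_i\le2g$. We call $Y$ *stable* for $U$ if $\mathsf{Greedy}(U,g_i,\tau_i,b_i)$ fails for every slot $i$. Section 2.2 shows how to find a stable configuration. Its key property is the following.

**Lemma 7 (Trapezoid rule)** *If $Y$ is stable for $U$, then every $O\subseteq U$ with $|O|\le\kappa$ satisfies*
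$$\mathbf E[g(Y(1))]\ \ge\ \tanh(\eta/2)\cdot\Big(g(O)+\mathbf E[g(O\,|\,Y(1))]\Big)-6h^3\Gamma .$$

**Proof :** Let $G(s)=\mathbf E[g(Y(s))]$, $\Delta(s)=\mathbf E[g(O|Y(s))]$ and $P(s)=G(s)+\Delta(s)=\mathbf E[g(O\cup Y(s))]$.

By Lemma 4 and (1), $g_i(O)\le(1+2h^2)\kappa\tau_i$. Since $g_i(O)\le2\Gamma$, we get $\kappa\tau_i\ge g_i(O)-4h^2\Gamma$. By submodularity, $g_i(O)\ge\int_0^1e^{\eta s}\Delta(s)\,ds$. Hence
$$g_i(Y_i)\ge\frac{b_i}\kappa\Big(\int_0^1e^{\eta s}\Delta(s)\,ds-4h^2\Gamma\Big)-h^4\Gamma .$$
We multiply by $p_i$ and sum over the slots. Since $G'(s)=\sum_ip_i\mathbf E[g(Y_i|Y^{-i}(s))]$, this gives
$$\int_0^1e^{\eta s}G'(s)\,ds\ge\eta\int_0^1e^{\eta s}\Delta(s)\,ds-6h^3\Gamma .$$
Adding $\eta\int_0^1e^{\eta s}G(s)\,ds$ to both sides and using $G(0)=0$, we obtain
$$e^\eta G(1)\ge\eta\int_0^1e^{\eta s}P(s)\,ds-6h^3\Gamma. \tag{2}$$

The derivative $P'(s)=\sum_ip_i\mathbf E[g(Y_i|O\cup Y^{-i}(s))]$ is nonnegative and non-increasing. So $P$ lies above its chord, and the chord has nonnegative slope. As $\int_0^1e^{\eta s}(s-\frac12)\,ds\ge0$, it follows that
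$$\eta\int_0^1e^{\eta s}P(s)\,ds\ge(e^\eta-1)\frac{P(0)+P(1)}2=\frac{e^\eta-1}2\big(\Delta(0)+\Delta(1)+G(1)\big).$$
Substituting in (2) yields $\frac{e^\eta+1}2G(1)\ge\frac{e^\eta-1}2(\Delta(0)+\Delta(1))-6h^3\Gamma$. Dividing by $\frac{e^\eta+1}2\ge1$ proves the lemma. $\square$

We now stack $2L+1$ levels. A level with budget $0$ has no slots, and Lemma 7 holds trivially for it.

---

**Alternate**

**Input:** Lists $A,B$, budgets $k_A,k_B$ and the bound $\Gamma$.

1. Let $X_0=\emptyset$.
2. **for** $j=1$ to $2L+1$ **do**
   - Let $(U,\kappa)=(A,k_A)$ if $j$ is odd, and $(U,\kappa)=(B,k_B)$ if $j$ is even.
   - Let $\eta=h/2$ if $j\in\{1,2L+1\}$, and $\eta=h$ otherwise.
   - Let $Y^j$ be a configuration that is stable for $U$ under $g(Z)=\mathbf E[f(Z|X_{j-1})]$.
   - Let $X_j=X_{j-1}\cup Y^j(1)$, where the two random sets are independent.

**Output:** The rounding of $X_{2L+1}$ given by Lemma 6.

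---

The sets $X_j$ are never sampled. Each level has at most one slot with $p_i<1$, and that slot holds at most one element. So $X_j$ has at most $2^j$ outcomes, and we compute all expectations exactly. The step lengths sum to $1$ over the odd levels and to $1$ over the even levels. By (1), the sum of $p_ib_i$ over all slots of all levels is $k$, and Lemma 6 applies.

**Lemma 8** *Let $O=O_A\cup O_B$, where $O_A\subseteq A$, $O_B\subseteq B$, $|O_A|\le k_A$ and $|O_B|\le k_B$. For any choice of stable configurations, the output of* Alternate *has value at least $(1-\frac1e-h^2)f(O)-24h^2\Gamma$.*

**Proof :** Let $\theta=\tanh(h/2)\le h/2$, $\zeta=6h^3\Gamma$ and $r_j=f(O)-\mathbf E[f(X_j)]$. For even $j$, let
$$c_j=\mathbf E[f(O_A|X_j)],\qquad d_j=\mathbf E[f(O_B|X_j)].$$
For odd $j$, exchange $O_A$ and $O_B$ in this definition. Thus $c_j$ belongs to the list used by level $j+1$, and $d_j$ to the list used by level $j$. Submodularity and monotonicity give
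$$c_j+d_j\ge r_j\qquad\text{and}\qquad c_j\ge d_{j+1}\ge0. \tag{3}$$

By Lemma 7 and the inequality $\tanh(h/4)\ge\theta/2$,
$$r_{j-1}-r_j\ge\begin{cases}\theta(c_{j-1}+d_j)-\zeta&\text{if }2\le j\le2L,\\ \frac\theta2(c_{j-1}+d_j)-\zeta&\text{if }j\in\{1,2L+1\}.\end{cases} \tag{4}$$
For $j=1$, the right-hand side is at least $\theta d_1-\zeta$ by (3).

Define $\rho_0=r_0$, and $\rho_j=r_j-\theta c_j$ for $1\le j\le2L$. Substituting $d_j\ge r_j-c_j$, we obtain for all $1\le j\le2L$ that
$$\rho_{j-1}\ge\rho_j+\theta r_j-\zeta=(1+\theta)\rho_j+\theta^2c_j-\zeta .$$
We apply this twice. By (3) we have $c_j+c_{j+1}\ge r_{j+1}\ge\rho_{j+1}$. So for $1\le j<2L$,
$$\rho_{j-1}\ge(1+\theta)^2\rho_{j+1}+\theta^2(c_j+c_{j+1})-3\zeta\ge\nu\rho_{j+1}-3\zeta,$$
where $\nu=1+2\theta+2\theta^2$. Hence $\rho_{2L}\le\nu^{-L}f(O)+3L\zeta$.

The factor $\nu$ agrees with $e^h=\frac{1+\theta}{1-\theta}$ to second order. Indeed, $\nu e^{-h}=1-\frac{2\theta^3}{1+\theta}\ge1-h^3/4$. Therefore $\nu^L\ge e(1-h^2/4)$, and $\nu^{-L}\le\frac1e+h^2/4$.

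It remains to account for the last level. Let $\gamma=r_{2L}-r_{2L+1}$ be its gain. Since $\mathbf E[f(O_A\cup X_j)]$ is non-decreasing in $j$, we have $d_{2L+1}\ge c_{2L}-\gamma$. By (4), $(1+\theta/2)\gamma\ge\theta c_{2L}-\zeta$. As $c_{2L}\le f(O)$, this gives $\gamma\ge\theta c_{2L}-\frac{\theta^2}2f(O)-\zeta$. Thus
$$r_{2L+1}\le\rho_{2L}+\frac{h^2}8f(O)+\zeta\le\Big(\frac1e+h^2\Big)f(O)+4L\zeta .$$
Finally, $4L\zeta=24h^2\Gamma$, and rounding loses nothing. $\square$

### 2.2 Insertion

A level starts with an empty list and empty blocks. It receives its elements one at a time through the subroutine Append, which keeps its configuration stable. To *build* a level, we start afresh with the current function $g$ and append the elements of its current list in order. Initially we build all levels in increasing order.

---

**Append:**

**Input:** A level and an element $x$.

1. Append $x$ to $U$ and resume $\mathsf{Greedy}(U,g_i,\tau_i,b_i)$ for every slot $i$.
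2. **while** the run of some slot $i$ succeeds with a set $Z$ **do**
   - Replace $Y_i$ by $Z$.
   - Restart the runs of all slots on $U$ with the new functions and thresholds.
3. Record $Y$ as the configuration for the prefix $U$.

**Insertion:**

**Input:** An element $x$ appended to $B$.

1. **for** $j=2,4,\dots,2L$ **do**
   - Invoke Append for level $j$ and $x$.
   - **if** $Y^j$ changed **then** build levels $j+1,\dots,2L+1$ in order, round again, and break.

---

**Lemma 9** *Suppose $n$ elements are appended to an initially empty level while its function $g$ is fixed. Then, there are at most $K=8L^6$ replacements and $2^{O(L)}n$ queries to $f$.*

**Proof :** With $G(s)=\mathbf E[g(Y(s))]$, define the potential
$$\Phi(Y)=\int_0^1e^{\eta s}\frac{G(s)}s\,ds .$$
Since $G(s)\le s\sum_ig(Y_i)\le2sL\Gamma$, we have $0\le\Phi\le4L\Gamma$. For each slot $i$,
$$G(s)=\mathbf E[g(Y^{-i}(s))]+sp_i\,\mathbf E[g(Y_i|Y^{-i}(s))].$$
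So $\Phi(Y)$ equals $p_ig_i(Y_i)$ plus a term that does not depend on $Y_i$. A successful run returns $Z$ with $g_i(Z)\ge g_i(Y_i)+h^4\Gamma$. By (1), the replacement increases $\Phi$ by at least $h^5\Gamma/2$. This happens at most $8L^6$ times.

For each of the at most $K+1$ configurations, each slot scans each element at most once. A value of $g_i$ is a fixed linear combination of $2^{O(L)}$ values of $g$, and a value of $g$ costs $2^{O(L)}$ queries to $f$. $\square$

### 2.3 Deletion

A deletion shortens $A$ to a prefix. Every odd level has already recorded a stable configuration for this prefix.

---

**Deletion:**

**Input:** The list $A$ after its last element is removed.

1. **for** $j=1,3,\dots,2L+1$ **do**
   - Let $Y^j$ be the configuration that level $j$ recorded for the prefix $A$.
   - **if** $Y^j$ changed **then** build levels $j+1,\dots,2L+1$ in order, round again, and break.

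---

**Lemma 10** *After every update the maintained set satisfies the bound of Lemma 8. If $n$ elements have belonged to $A\cup B$ so far, then the total number of queries is $L^{O(L)}n$.*

**Proof :** The function $g$ of a level depends only on the configurations below it, and the level is rebuilt whenever one of these changes. Hence every level is stable for its current list and function, and Lemma 8 applies. A configuration recorded for a prefix contains only elements of that prefix, so no deleted element is queried or reported.

Call the period from one build of a level until the next a *life* of that level. By Lemma 9, a life costs $2^{O(L)}n$ queries. During a life, the configuration changes in at most $K$ updates. For an even level, each change involves a new replacement. For an odd level, each change undoes a replacement that was made during the build.

Let $T_j$ be the number of lives of level $j$. Then $T_1=1$ and $T_{j+1}\le(K+1)T_j$. Likewise, we round at most $(K+1)T_{2L+1}$ times. The total is $(K+1)^{2L+1}2^{O(L)}n=L^{O(L)}n$ queries. $\square$

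### 2.4 Removing the assumptions

**Proof of Theorem 1 :** We supply the two lists, the bound $\Gamma$ and the budgets in turn.

*The lists.* We divide the stream into epochs. At the start of an epoch, $A$ lists the present elements from newest to oldest, and $B$ is empty. Insertions append to $B$, and deletions remove the last element of $A$. If a deletion arrives while $A$ is empty, we remove the element from $B$ and start a new epoch. Each element takes part in at most two epochs.

*The bound $\Gamma$.* In each epoch we run Labeling separately on $A$ and on $B$. For $v=2^i$ with $i\in\mathbb Z$, let $A^v$ and $B^v$ be the sublists of elements whose labels lie in $(h^2v,v]$. These sublists again change only at their ends. By Lemma 5, $\Gamma=2v$ is valid for them. Each element belongs to $O(\log L)$ sublists.

*The budgets.* Let $\mathcal K$ consist of $k$ and the multiples of $\lceil h^2k\rceil$ in $[0,k]$, so that $|\mathcal K|\le L^2+2$. For each $v$ and each $k_A\in\mathcal K$ we run the algorithm of Sections 2.1–2.3 on $(A^v,B^v)$ with $k_B=k-k_A$. A run is created when it first has an element. By Lemma 10, $z$ updates cost $L^{O(L)}z$ queries in total. This is the claimed update time.

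*The output.* Let $\lambda$ be the largest label of a present element. If $V$ is empty or $\lambda=0$, then $OPT=0$ and we report $\emptyset$. Otherwise let $v$ be the power of two with $\lambda\le v<2\lambda$. We report the best of the sets maintained for this $v$.

By Lemma 5, $v\le4\,OPT$. The present elements outside $A^v\cup B^v$ have labels at most $h^2v$, and they form a prefix of each list. By Lemma 5 again, removing them from an optimal solution loses at most $4h^2v$. So there is a set $O^*\subseteq A^v\cup B^v$ with $|O^*|\le k$ and $f(O^*)\ge(1-16h^2)OPT$.

Let $a=|O^*\cap A^v|$. If $a\ge k/2$, round $a$ down to the nearest $k_A\in\mathcal K$. Otherwise round it up. In both cases $|k_A-a|\le h^2k$, and of the two budgets $a$ and $k-a$ only one that is at least $k/2$ decreases. On that side, if $O^*$ exceeds the new budget, we keep a uniformly random subset of the allowed size. Each element survives with probability at least $1-2h^2$. Hence some $O\subseteq O^*$ obeys both budgets and has $f(O)\ge(1-2h^2)f(O^*)$.

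By Lemma 8 with $\Gamma=2v\le8\,OPT$, the reported set has value at least
$$\Big(\big(1-\tfrac1e-h^2\big)(1-2h^2)(1-16h^2)-192h^2\Big)OPT\ \ge\ \big(1-\tfrac1e-211h^2\big)OPT .$$
Since $211h^2\le\epsilon$, the theorem follows. $\square$

## 3 Lower bound of $2^{\Omega(1/\sqrt\epsilon)}$ on the amortized update time

Throughout this section, $D\ge3$ is odd, $N=2^{D-1}$, $r\ge1$ is an integer, $k$ is a multiple of $3$, and $\beta=k^2/\epsilon$. We assume that
$$3000\,\epsilon D^2\le1,\qquad k\ge\frac{3r}\epsilon,\qquad\Big(\frac{8N\beta}W\Big)^{r+1}\le\frac1{NW}. \tag{5}$$
The last condition implies $W\ge8N\beta$. Let $M=\lfloor W/(4N)\rfloor$, so that $M\ge W/(8N)\ge k$.

### 3.1 The stream and the null function

The stream inserts disjoint sets in the order
$$A_1,\dots,A_N,\ C,\ B_1,\dots,B_N,$$
where $|A_s|=|B_s|=M$ and $|C|=W-(N+1)M\ge W/2$. Including deletions, it has at most $2W$ updates. *Checkpoint* $t\in[N]$ is the moment at which all of $B_t$ has arrived and the window has size $W$. The window is then
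$$V_t=A_t\cup\dots\cup A_N\ \cup\ C\ \cup\ B_1\cup\dots\cup B_t .$$

Our functions are expectations over independent uniform signs. There are signs $w$ and $z_1,\dots,z_N$, and a sign $\xi_I$ for each dyadic interval $I\subseteq[N]$. Each $s\in[N]$ lies in exactly $D$ dyadic intervals. Let $u_s$ be the majority of their signs. Then $\mathbf E[u_s]=0$, and $\mathbf E[u_s\xi_I]=0$ if $s\notin I$. If $s\in I$, then $\mathbf E[u_s\xi_I]$ is the probability that the other $D-1$ signs are tied, which is
$$\mu=2^{-(D-1)}\binom{D-1}{(D-1)/2}\ge\frac1{\sqrt{2D}} .$$

For each element $x$ define
$$p_x=\frac{1+\sigma_x/3}k\in\Big[0,\frac2k\Big],\qquad\text{where }\ \sigma_x=\begin{cases}u_s&\text{if }x\in A_s,\\ w&\text{if }x\in C,\\ -(u_s+w+z_s)&\text{if }x\in B_s.\end{cases}$$
Let $\pi(S)=\prod_{x\in S}(1-p_x)$. The *null function* is
$$f_0(S)=\min\Big\{1,\ 1-\mathbf E[\pi(S)]+\frac{\epsilon|S|}k\Big\}.$$
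It is the truncation of a coverage function plus a linear function, so it is monotone and submodular.

**Lemma 11** *For every $t$ and every $S\subseteq V_t$ with $|S|\le k$, we have $f_0(S)\le1-\frac1e-2\epsilon$.*

**Proof :** By monotonicity we may assume $|S|=k$. Let $a_s$, $b_s$ and $c$ be the fractions of $S$ that lie in $A_s$, $B_s$ and $C$. Let $a=\sum_sa_s$ and $b=\sum_sb_s$, so that $a+b+c=1$. Then $\sum_{x\in S}p_x=1+R/3$, where
$$R=\sum_{s\ge t}a_su_s+cw-\sum_{s\le t}b_s(u_s+w+z_s).$$
We have $\mathbf E[R]=0$ and $|R|\le3$. We bound $\mathbf E[R^2]$ from below by exhibiting a variable that correlates with $R$.

The interval $\{t\}$ and the siblings of the $D-1$ proper dyadic intervals containing $t$ partition $[N]$. Each of these $D$ intervals lies in $[t,N]$ or in $[1,t-1]$. Let $\psi$ be the sum of $\xi_I$ over the intervals of the first kind, minus the sum over those of the second kind. Then $\mathbf E[\psi^2]=D$. Moreover, $\mathbf E[\psi u_s]$ equals $\mu$ for $s\ge t$ and $-\mu$ for $s<t$. Hence
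$$\mathbf E[R\psi]=\mu(a+b-2b_t),\qquad\mathbf E[Rz_t]=-b_t,\qquad\mathbf E[Rw]=c-b .$$
Let $\Psi=\frac2\mu\psi-4z_t+w$. Then
$$\mathbf E[R\Psi]=2a+b+c\ge1\qquad\text{and}\qquad\mathbf E[\Psi^2]=\frac{4D}{\mu^2}+17\le10D^2 .$$
By the Cauchy–Schwarz inequality, $\mathbf E[R^2]\ge1/(10D^2)$.

For $|y|\le1$ we have $e^{-y}\ge1-y+y^2/3$. Therefore
$$\mathbf E[e^{-1-R/3}]\ge\frac1e\Big(1+\frac1{270D^2}\Big)\ge\frac1e+\frac1{750D^2}\ge\frac1e+4\epsilon .$$
Finally, $0\le e^{-p}-(1-p)\le p^2/2$ for $p\in[0,1]$. Replacing the factors of $\pi(S)$ one at a time gives $\pi(S)\ge e^{-1-R/3}-2/k$. Since $2/k\le\epsilon$, we conclude that $f_0(S)\le1-\frac1e-4\epsilon+\epsilon+\epsilon$. $\square$

### 3.2 Planting an optimal solution

Fix a checkpoint $t$. Let $O=O_A\cup O_B\cup O_C$, where $O_A\subseteq A_t$, $O_B\subseteq B_t$ and $O_C\subseteq C$ have size $k/3$ each. Observe that $O\subseteq V_t$.

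Let $p'_x=p_x+\frac{z_t}{3k}$ for $x\in O_C$, and $p'_x=p_x$ for all other $x$. We still have $p'_x\in[0,2/k]$. The signs now cancel over $O$, so $\sum_{x\in O}p'_x=1$ for every outcome. Let
$$y(T)=-\sum_{x\in T}\ln(1-p'_x),\qquad\phi(y)=\begin{cases}e^{-y}&\text{if }0\le y\le\epsilon,\\ e^{-\epsilon}\max\{0,\,1+\epsilon-y\}&\text{if }y\ge\epsilon.\end{cases}$$
The function $\phi$ is nonnegative, non-increasing and convex. The *planted function* is
$$f_{t,O}(S)=\min\Big\{1,\ 1-\mathbf E\big[\pi(S\setminus O)\cdot\phi(y(S\cap O))\big]+\frac{\epsilon|S|}k\Big\}.$$

We call a set $S$ *revealing* if $|S|<k/\epsilon$ and at least one of the following holds:

- (i) $|S\cap O|>r$;
- (ii) $|S\cap O_C|\ge2$;
- (iii) $S$ intersects both $O_C$ and $B_t$.

**Lemma 12** *The function $f_{t,O}$ is monotone and submodular, and $f_{t,O}(O)=1$. If $S$ is not revealing, then $f_{t,O}(S)=f_0(S)$.*

**Proof :** Fix the signs and add a new element $x$ to $S$. Write $y=y(S\cap O)$. If $x\notin O$, the product $\pi(S\setminus O)\phi(y)$ decreases by $p_x\pi(S\setminus O)\phi(y)$. If $x\in O$, it decreases by $\pi(S\setminus O)\big(\phi(y)-\phi(y+y(\{x\}))\big)$. In both cases all factors are nonnegative and non-increasing in $S$. So one minus the product is monotone submodular. Averaging, adding the linear term and truncating preserve this property.

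Since $y(O)\ge\sum_{x\in O}p'_x=1$, we have $\phi(y(O))\le\phi(1)\le\epsilon$. Hence $f_{t,O}(O)=1$.

Now let $S$ be a set that is not revealing. If $|S|\ge k/\epsilon$, both functions equal $1$. Otherwise $|S\cap O|\le r$. Since $-\ln(1-p'_x)\le3/k$, we get $y(S\cap O)\le3r/k\le\epsilon$. Therefore
$$\pi(S\setminus O)\,\phi(y(S\cap O))=\prod_{x\in S}(1-p'_x).$$
If $S\cap O_C=\emptyset$, this product is $\pi(S)$. Otherwise $S\cap O_C$ is a single element $x$, and $S\cap B_t=\emptyset$. The sign $z_t$ then occurs only in the factor $1-p'_x$, and averaging over $z_t$ turns this factor into $1-p_x$. $\square$

### 3.3 Counting the queries

**Lemma 13** *Assume (5). If an algorithm as in Theorem 2 has expected amortized update time $q$, then $\max\{q,1\}\ge\epsilon^2N/(9k^2)$.*

**Proof :** We may assume $q\ge1$. Choose $t\in[N]$ uniformly, and then choose $O_A,O_B,O_C$ uniformly and independently. Run the algorithm on $f_0$ and on $f_{t,O}$ with the same random bits. Let $\mathcal R$ be the event that, in the run on $f_0$, a query made up to checkpoint $t$ or the output at checkpoint $t$ is revealing.

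Suppose $\mathcal R$ does not occur. By Lemma 12, the two runs agree up to checkpoint $t$. By Lemmas 11 and 12, the output is then infeasible or has $f_{t,O}$-value at most $1-\frac1e-2\epsilon$, while the optimum is $1$. A guarantee with probability $\frac12$ thus forces $\mathbf{Pr}[\mathcal R]\ge\frac12$. As $f_{t,O}\le1$, a guarantee in expectation forces $\mathbf{Pr}[\mathcal R]\ge\epsilon$. In both cases, $\mathbf{Pr}[\mathcal R]\ge\epsilon$.

We next bound $\mathbf{Pr}[\mathcal R]$ from above. The run on $f_0$ is independent of $(t,O)$. Fix $t$ and a set $S$ with $|S|<k/\epsilon$. Any $j$ given elements all lie in $O$ with probability at most $(k/(3M))^j$, and they all lie in $O_C$ with probability at most $(2k/(3W))^j$. By union bounds:

- (i) has probability at most $(\beta/M)^{r+1}\le1/(NW)$;
- (ii) has probability at most $(\beta/W)^2$;
- (iii) has probability at most $\beta/W$, and it is impossible unless $S$ intersects $B_t$.

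Let $Q$ be the total number of queries in the run on $f_0$, so that $\mathbf E[Q]\le2Wq$. Let $Q_t$ count the queries that intersect $B_t$ and are made up to checkpoint $t$. They are made between the first arrival from $B_t$ and checkpoint $t$. These periods are disjoint, so $\sum_tQ_t\le Q$. Counting the output as one more query and averaging over $t$, we get
$$\epsilon\le\mathbf{Pr}[\mathcal R]\le(2Wq+1)\Big(\frac1{NW}+\frac{\beta^2}{W^2}\Big)+\Big(\frac{2Wq}N+1\Big)\frac\beta W\le3q\Big(\frac1N+\frac{\beta^2}W+\frac\beta N\Big).$$
Since $W\ge N\beta$, the right-hand side is at most $9q\beta/N$. Hence $q\ge\epsilon N/(9\beta)=\epsilon^2N/(9k^2)$. $\square$

**Proof of Theorem 2 :** For the first part, let $r=1$ and $k=3\lceil1/\epsilon\rceil$. Let $D$ be the largest odd integer with $3000\epsilon D^2\le1$, so that $N=2^{\Theta(1/\sqrt\epsilon)}$. The last condition of (5) reads $W\ge64N^3\beta^2$, and it holds when $C_0$ is large enough. Lemma 13 gives $q=\Omega(\epsilon^4N)=2^{\Omega(1/\sqrt\epsilon)}$.

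For the second part, let $\ell=\log_2W$, $r=\lceil2\ell\rceil$ and $k=3\lceil r/\epsilon\rceil$. Then $k=O(\ell^3)$ and $\beta=O(\ell^8)$. Let $D$ be the largest odd integer with $N=2^{D-1}\le W/(16\beta)$. For large $W$ we have $3\le D\le\ell$, so the first condition of (5) holds. The last one holds because $2^{-(r+1)}\le W^{-2}\le1/(NW)$. Since $N\ge W/(64\beta)$, Lemma 13 gives $q=\Omega(\epsilon W/\beta^2)=\Omega(W/\ell^{18})$. $\square$

## Broader Impact

This work is theoretical, and we have not optimized its constants. It shows that expiry alone, even in a known order, can make it as expensive to keep the greedy guarantee as to recompute the solution after every update. Systems that summarize recent data should therefore not expect the accuracy of insertion-only methods at the same worst-case cost.
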